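# Recurrence and Admissibility for Poisson Means under Squared Error: Failure of the Equivalence and a Condition that Restores It

Claude

*Autonomous unpublished manuscript*

**Summary.** For the loss $\sum\lambda_i^{-1}(d_i-\lambda_i)^2$, Johnstone showed that a generalized Bayes estimator of $p$ Poisson means obeying Lipschitz and growth conditions is admissible exactly when an associated birth and death chain is recurrent. We show that, when $p\ge2$, this is false for ordinary squared error and for every other loss $\sum\lambda_i^{m_i}(d_i-\lambda_i)^2$ with integer exponents. For squared error and $p=2$, two priors whose ratio tends to one can give an admissible and an inadmissible estimator, both obeying those conditions. For estimators with $d_i(x)=x_i+O(\sqrt{x_i})$, bounded away from zero when $x_i\ge1$, we restore the equivalence under squared error by a bound on posterior dependence. This bound cannot be relaxed by any factor tending to infinity. We also prove that Johnstone's series test is necessary for admissibility of simplex symmetric estimators of finite risk, a question he left open.

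## § 1. Introduction

Let $X_1,\dots,X_p$ be independent Poisson variables with means $\lambda_i>0$. For $m\in\mathbb Z^p$ put
$$L_m(d,\lambda)=\sum_i\lambda_i^{m_i}(d_i-\lambda_i)^2 .$$
We write $L_0$ for squared error and $L_{-1}$ for the case in which every $m_i=-1$.

Brown (1971) discovered that admissibility for a normal mean is governed by recurrence of a diffusion. Johnstone (1986, referred to as *J*) obtained a Poisson counterpart for $L_{-1}$. For $L_0$ he indicated why recurrence is necessary (*J*, Remark 2.4), but had only partial results in the other direction. He suggested that $L_{-1}$ suits the theory because it keeps the component problems in balance.

We show that this balance is essential. Without it, admissibility can depend on fine structure of the prior which has no effect on recurrence. Earlier examples of recurrent inadmissible rules (Brown, 1979; Johnstone, 1984, § 7) are one dimensional and violate the growth hypotheses of the positive theorems. Ours satisfy the side conditions of *J*. We then find a hypothesis under which the theory does hold for squared error.

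**Outline of Results.** The loss is $L_0$ unless another is named. Write $|x|=\sum|x_i|$, $\Lambda=\sum\lambda_i$, $\mathbf 1=(1,\dots,1)$ and $D_iu(x)=u(x+e_i)-u(x)$. The symbol $\asymp$ means that a ratio is bounded above and away from zero. As in *J*, we consider nonnegative estimators with
$$d_i(x)=0\iff x_i=0. \tag{1.1}$$

The sample space is the disjoint union of the *faces* $\{x:x_i>0\text{ iff }i\in S\}$, which we identify with $\mathbb N^S$, $\mathbb N=\{1,2,\dots\}$. Call $d$ *facewise Bayes* if (1.1) holds and, for each nonempty $S$, there is a measure $P=P_S$ on $[0,\infty)^S$ with
$$p_x=\int e^{-\Lambda}\lambda^{x-\mathbf 1}P(d\lambda)\in(0,\infty),\qquad d_i(x)=p_{x+e_i}/p_x\qquad(x\in\mathbb N^S,\ i\in S). \tag{1.2}$$
Thus $d_i(x)=E_x\lambda_i$, where $E_x$ is posterior expectation for the formal prior $P(d\lambda)/\prod\lambda_i$. Lebesgue measure gives $d(x)=x$.

On each face define the marginal, the conductances and the energy by
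$$\pi(x)=p_x/x!,\qquad a_i(x)=\pi(x)d_i(x)^2,\qquad \mathcal E(u)=\sum_{x,i}a_i(x)(D_iu(x))^2 .$$
The chain which crosses the bond $\{x,x+e_i\}$ at rate $a_i(x)$ is recurrent if and only if
$$\inf\{\mathcal E(u):u(\mathbf 1)=1,\ u\text{ finitely supported}\}=0 \tag{1.3}$$
(Griffeath and Liggett, 1982). We call $d$ *recurrent* if this holds on every face. The next result is essentially due to Brown and Farrell (1985) and *J*. We include a proof which needs no condition on supports.

**1.1. Proposition.** *An admissible estimator of finite risk satisfying* (1.1) *is facewise Bayes and recurrent.*

For the converse we impose a growth condition.

**Assumption G.** *There is a constant $K$ such that $d_i(x)\ge1/K$ and $|d_i(x)-x_i|\le K\sqrt{x_i}$ whenever $x_i\ge1$.*

A Lipschitz rule satisfying (1.1) and G satisfies Assumption A of *J*, with $x$ itself as the approximating product rule.

**1.2. Theorem.** *For each $p\ge2$ there is a Lipschitz facewise Bayes estimator $d$ which satisfies G, is recurrent, and is inadmissible.*

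*For $p=2$ there is in addition an admissible estimator $d^0$, also Lipschitz, facewise Bayes and satisfying G, which equals $d$ on the axes. On the face $\mathbb N^2$, the measures $P$ and $P^0$ of these estimators have smooth positive densities, $P^0$ is a product measure, and*
$$\tfrac12\le dP/dP^0\le\tfrac32,\qquad dP/dP^0\to1\quad\text{as }|\lambda|\to\infty .$$

The criteria of Brown and of *J* are unaffected when the prior is multiplied by a function bounded above and away from zero. So is that of Eaton (1992). By Theorem 1.2, no criterion with this property can characterize admissibility for squared error, even among Lipschitz rules satisfying G.

The same construction handles other losses. Given a prior $\Pi$, put $p_y=\int e^{-\Lambda}\lambda^y\,\Pi(d\lambda)$. The generalized Bayes rule for $L_m$ is $d_i(x)=p_{y+e_i}/p_y$, where $y=x+m_ie_i$. Its network joins $y$ to $y+e_i$ with conductance $p_{y+e_i}^2/(p_y\,x!)$. We say it has *zero energy* if some finitely supported functions tend pointwise to 1 while their energies tend to 0. For $L_{-1}$ this is the energy condition of *J*.

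**1.3. Theorem.** *Let $p\ge2$ and $m\in\mathbb Z^p$, $m\ne-\mathbf 1$. There is an inadmissible generalized Bayes rule for $L_m$ which has zero energy, is Lipschitz, and satisfies $\inf d_i>0$ and $|d_i(x)-x_i|\le K\sqrt{x_i\vee1}$.*

For $m=-\mathbf 1$ no such rule exists (*J*, Theorem 1.3 and § 5.7). Thus $L_{-1}$ is the only loss in this family for which Johnstone's theorem holds.

For squared error, the missing hypothesis limits how much would be learned about a large mean if the small ones were revealed.

**Assumption B.** *There is a constant $K$ such that on each face $\mathbb N^S$, for all $i\in S$ and $J\subset S$,*
$$\operatorname{Var}_x\big(E_x[\lambda_i\mid\lambda_J]\big)\le K\sum_{j\in J}x_j. \tag{1.4}$$

This is a nonlinear form of the Lipschitz condition. Indeed $\operatorname{Cov}_x(\lambda_i,\lambda_j)=d_j(x)D_jd_i(x)$. So when $\operatorname{Var}_x\lambda_j\asymp d_j(x)\asymp x_j$, boundedness of $D_jd_i$ says that the *linear* regression of $\lambda_i$ on $\lambda_j$ has variance $O(x_j)$.

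**1.4. Theorem.** *A facewise Bayes estimator satisfying G and B is admissible if and only if it is recurrent.*

*If $p\ge2$ and $1\le\omega(z)\to\infty$, this becomes false, even for Lipschitz estimators, when $K$ in* (1.4) *is replaced by $K\omega(|x|)$.*

Without B, recurrence still has an exact statistical meaning.

**1.5. Theorem.** *Let $d$ be Lipschitz, facewise Bayes and satisfy G. Then $d$ is recurrent if and only if some admissible facewise Bayes estimator has marginals $\pi'\asymp\pi$ on every face.*

Section 2 sets up the variational problem. The equivalence in Theorem 1.4 is proved in § 3, Theorem 1.5 in § 4, and all the negative results in § 5. Section 6 treats product, logarithmic and simplex symmetric priors, and answers the question in Remark 4.4 of *J* for rules of finite risk.

Assumption G is two-sided, and so excludes some rules allowed in *J*, such as $x/2$. We do not claim that B is necessary for an individual rule to be admissible.

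## § 2. The Variational Condition on a Face

When working on one face we write $p$ for its dimension. For use in § 5, we allow a sample space $\mathcal X=\{\nu,\nu+1,\dots\}^p$, $\nu\ge1$, and weights $w_i(x)>0$. For squared error, $\nu=1$ and $w_i=1$. Define
$$\rho(\lambda,\delta)=\sum_{x\in\mathcal X}\frac{e^{-\Lambda}\lambda^{x-\mathbf 1}}{x!}\sum_iw_i(x)(\delta_i(x)-\lambda_i)^2 .$$
For a measure $Q$, define $q_x$, $d^Q$ and $\pi^Q$ as for $P$. Completing the square gives
$$\int\rho(\lambda,\delta)\,dQ=\int\rho(\lambda,d^Q)\,dQ+\sum_{x,i}\pi^Q(x)w_i(x)\big(\delta_i(x)-d^Q_i(x)\big)^2 . \tag{2.1}$$
Let $\mathcal R(Q)$ be the last sum when $\delta=d$. Suppose $d$ has the form (1.2), and put $u(x)^2=q_x/p_x$ and $a_i=w_i\pi d_i^2$. As in *J*, (2.3),
$$\mathcal R(Q)=\sum_{x,i}a_i(x)\,(D_iu(x))^2\Big(1+\frac{u(x+e_i)}{u(x)}\Big)^2\ge\mathcal E(u). \tag{2.2}$$
We shall also use the identity
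$$D_j\,E_xg=\operatorname{Cov}_x(g,\lambda_j)/d_j(x). \tag{2.3}$$

The next two lemmas are forms of the criterion of Stein (1955) and Le Cam (1955).

**2.1. Lemma.** *If $\rho(\cdot,d)$ is finite and $d$ is admissible for $\rho$, there are finitely supported measures $Q_n$ on $(0,\infty)^p$ with $Q_n\{\mathbf 1\}=1$ and $\mathcal R(Q_n)\to0$.*

*Proof.* Otherwise, for some $c>0$, $\mathcal R(Q)\ge cQ\{\mathbf 1\}$ for all finitely supported $Q\neq0$. Fix a finite set $F\ni\mathbf 1$ and $\varepsilon>0$. Some $\delta$, differing from $d$ at finitely many points, satisfies
$$\rho(\lambda,\delta)-\rho(\lambda,d)+c\,1\{\lambda=\mathbf 1\}<\varepsilon\qquad(\lambda\in F).$$
If not, convex separation would give a probability $Q$ on $F$ with $cQ\{\mathbf 1\}-\mathcal R(Q)\ge\varepsilon$. The inequality at $\lambda=\mathbf 1$ bounds these rules pointwise. Take a cluster point as $F$ increases and $\varepsilon\to0$. By lower semicontinuity of $\rho(\lambda,\cdot)$, it dominates $d$. □

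**2.2. Lemma.** *Let $d$ satisfy* (1.1) *and G. Suppose that on each face there are measures $Q_n$ with $\int\rho(\lambda,d)\,dQ_n<\infty$, $\inf_n\pi^{Q_n}(x)>0$ for each $x$, and $\mathcal R(Q_n)\to0$. Then $d$ is admissible.*

*Proof.* Let the risk of $d'$ be at most that of $d$. The risk of $d$ is continuous on $[0,\infty)^p$, so Fatou's lemma extends the inequality to that set. Taking $\lambda=0$ gives $d'(0)=0$.

Suppose $d'=d$ on the faces indexed by proper subsets of $S$. Taking $\lambda$ positive exactly on $S$ gives $\rho(\cdot,d'_S)\le\rho(\cdot,d_S)$ for the face $\mathbb N^S$. The inequality is strict unless the other components of $d'$ vanish on this face. The weak inequality again extends to the closed orthant. By (2.1), both $d_S$ and $d'_S$ are the pointwise limit of $d^{Q_n}$. Hence $d'=d$ on this face, and induction completes the proof. □

*Proof of Proposition 1.1.* Altering $d_S$ on $\mathbb N^S$ changes the risk by a positive multiple of the change in $\rho$. So Lemma 2.1 applies on each face. Since $q^{(n)}_x\ge e^{-p}$, we have $d^{Q_n}\to d$ pointwise. All moments of the probability measures $e^{-\Lambda}Q_n/q^{(n)}_{\mathbf 1}$ therefore converge to positive limits. A weak limit, multiplied by $e^\Lambda$, satisfies (1.2).

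By (2.2), $\mathcal E(u_n)\to0$, while $u_n(\mathbf 1)$ is bounded below. Finiteness of the risk gives
$$\sum_xu_n(x)^2\sum_ia_i(x)=\sum_x\pi^{Q_n}(x)\sum_id_i(x)^2<\infty .$$
Setting $u_n=0$ for $|x|>R$ increases its energy by at most the part of this sum with $|x|=R$. Letting $R\to\infty$ gives (1.3). □

## § 3. The Admissibility Theorem

Put $\Delta(\lambda,\lambda')=\sum_i|\sqrt{\lambda_i}-\sqrt{\lambda_i'}|$.

**3.1. Lemma.** *Under* (1.2) *and G, we have $d_i(x)\asymp x_i$ and $\pi(y)\le e^{C\Delta(x,y)}\pi(x)$. For every $c>0$,*
$$\sup_xE_x\,e^{c\Delta(\lambda,x)}<\infty. \tag{3.1}$$
*In particular $E_x|\lambda_i-x_i|^n\le C_nx_i^{n/2}$.*

*Proof.* The first assertion is immediate. The second holds because $\pi(x+e_i)/\pi(x)=d_i(x)/(x_i+1)$ has logarithm $O(x_i^{-1/2})$. By Hölder's inequality it suffices to prove (3.1) for one coordinate. Write $y=x_i$.

Let $y'=y+K\sqrt y$ and $\sigma=1+K$. Then
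$$E_x\lambda_i^n=\prod_{l=0}^{n-1}d_i(x+le_i)\le\prod_{l=0}^{n-1}(y'+\sigma l).$$
Hence $E_xe^{t\lambda_i}\le(1-\sigma t)^{-y'/\sigma}\le\exp(ty'+\sigma t^2y')$ for $0\le t\le1/(2\sigma)$. This bounds the upper tail for bounded $y$. For large $y$, use $\sqrt{\lambda_i}-\sqrt y\le(\lambda_i-y)/(2\sqrt y)$ and take $t=c/(2\sqrt y)$.

The lower tail matters only for large $y$. With $n=\lceil c\sqrt y/2\rceil$ we have $e^{c(\sqrt y-\sqrt{\lambda_i})}\le1+(y/\lambda_i)^n$, and
$$E_x(y/\lambda_i)^n\le\prod_{l=1}^n\frac{y}{d_i(x-le_i)}\le(1-C/\sqrt y)^{-n}\le C'. \qquad\square$$

**3.2. Lemma.** *Let $P(d\lambda)=\chi(\lambda)e^{V(\lambda)}d\lambda$, where $|V(\lambda)-V(\lambda')|\le C\Delta(\lambda,\lambda')$, $0\le\chi\le C$, and $\chi\ge1/C$ on $[1,\infty)^p$. Then $\pi(x)\asymp e^{V(x)}/\prod x_i$, and* (3.1) *and G hold. The bounds depend on $P$ only through $C$.*

*Proof.* The quantity $\pi(x)\prod x_i$ is the expectation of $\chi e^V$ when the $\lambda_i$ are independent gamma variables with shapes $x_i$. These variables satisfy (3.1), by Lemma 3.1 for $d(x)=x$. They lie in $\prod[x_i,x_i+\sqrt{x_i}]$ with probability bounded below. This proves the estimate of $\pi$. It also shows that the posterior has density at most $C'e^{C\Delta(\lambda,x)}$ with respect to the gamma law, which gives (3.1) and $|d_i(x)-x_i|\le K\sqrt{x_i}$. Finally $d_i(x)=(x_i+1)\pi(x+e_i)/\pi(x)\asymp x_i$. □

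A Gaussian analogue of this comparison appears in Roshka (2026, Lemma 2.3).

*Proof of the equivalence in Theorem 1.4.* Necessity is Proposition 1.1. For sufficiency we follow Brown (1971) and *J* in multiplying the prior by a smoothed test function. The new step is a decomposition of this function according to the sizes of the counts.

1°. *Smoothing.* Fix a face and a finitely supported $u$ with $u(\mathbf 1)=1$. Let $\zeta$ have density $\frac L2e^{-L|t|}$. Put $I_1=(-\infty,\sqrt2)$ and $I_n=[\sqrt n,\sqrt{n+1})$ for $n\ge2$. Define
$$\kappa(\lambda,y)=\prod_j\Pr(\sqrt{\lambda_j}+\zeta\in I_{y_j})\asymp e^{-L\Delta(\lambda,y)}\prod_jy_j^{-1/2},$$
$$g(\lambda)=\sum_y\kappa(\lambda,y)u(y)^2,\qquad \Gamma_j(\lambda)=\sum_y\kappa(\lambda,y)\,y_j(D_ju(y))^2 .$$
Each of $\kappa$, $g$ and $\Gamma_j$ changes by a factor of at most $e^{L\Delta(\lambda,\lambda')}$ between $\lambda$ and $\lambda'$. Summation by parts, Cauchy–Schwarz and $\kappa(\lambda,y)\asymp\kappa(\lambda,y+e_j)$ give
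$$\Big|\frac{\partial g}{\partial\sqrt{\lambda_j}}\Big|\le C\sum_y\kappa(\lambda,y)\sqrt{y_j}\,|D_j(u^2)(y)|\le C\sqrt{g\,\Gamma_j}. \tag{3.2}$$

By Lemma 3.1, $\log(\pi(x)x_j\prod_lx_l^{1/2})$ is Lipschitz for $\Delta$. Choose $L$ to exceed these Lipschitz constants by 1. Since $\sum_xe^{-\Delta(x,y)}\prod_lx_l^{-1/2}\le C$, we obtain
$$\sum_x\pi(x)\,x_j\,\kappa(x,y)\le C\pi(y)\,y_j. \tag{3.3}$$

2°. *Decomposition.* Fix $x$ and label the coordinates so that $x_1\ge\dots\ge x_p$. Write $g(\lambda)=g(x)+\sum_jg_j(\lambda)$, where
$$g_j(\lambda)=g(x_1,\dots,x_{j-1},\lambda_j,\dots,\lambda_p)-g(x_1,\dots,x_j,\lambda_{j+1},\dots,\lambda_p). \tag{3.4}$$
By (3.2) and (3.1), $E_xg_j^2\le Cg(x)\Gamma_j(x)$. The function $g_j$ depends only on $\lambda_J$ for $J=\{j,\dots,p\}$, and $\sum_{l\in J}x_l\le px_j$. Assumption B therefore gives, for every $i$,
$$\operatorname{Cov}_x(\lambda_i,g_j)^2=\operatorname{Cov}_x\big(E_x[\lambda_i\mid\lambda_J],g_j\big)^2\le Cx_j\,g(x)\Gamma_j(x).$$

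3°. *Conclusion.* Let $Q=gP$. Then $\pi^Q(x)=\pi(x)E_xg$ and $d_i^Q(x)-d_i(x)=\operatorname{Cov}_x(\lambda_i,g)/E_xg$. Jensen's inequality and (3.1) give $E_xg\ge cg(x)\ge c\kappa(x,\mathbf 1)$. By 2° and (3.3),
$$\mathcal R(Q)\le C\sum_{x,j}\pi(x)x_j\Gamma_j(x)\le C\sum_{y,j}\pi(y)y_j^2(D_ju(y))^2\le C\mathcal E(u).$$
Similarly $\int\rho(\lambda,d)\,dQ\le C\sum_x\pi(x)|x|g(x)<\infty$. None of the constants depends on $u$, so (1.3) and Lemma 2.2 prove admissibility. □

## § 4. Smooth Priors and Comparable Marginals

For a Lipschitz rule satisfying G, the logarithm of the marginal has small first and mixed second differences. The corresponding bounds on the *prior* imply B.

**4.1. Proposition.** *Let $V\in C^2([0,\infty)^p)$ satisfy*
$$|\partial_iV|\le C(1+\lambda_i)^{-1/2},\qquad|\partial_i\partial_jV|\le C(1+\lambda_i+\lambda_j)^{-1}\quad(i\ne j). \tag{4.1}$$
*Then G and B hold on $\mathbb N^p$ for $P=e^Vd\lambda$.*

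*Proof.* Lemma 3.2 gives G. Fix $x$ and $i$, and put $h_J=E_x[\lambda_i\mid\lambda_J]$. Since $\operatorname{Var}_x\lambda_j\le Cx_j$, it suffices to show that $h_J$ is Lipschitz in $\lambda_J$, uniformly in $x$. This is clear if $i\in J$. We use downward induction on $J$.

If $i\notin J$ and $j\in J$, differentiation under the integral gives
$$\partial_jh_J=\operatorname{Cov}_x(\lambda_i,\partial_jV\mid\lambda_J).$$
Lemma 3.2 applies to the conditional law of $\lambda_{J^c}$, uniformly in $\lambda_J$. Order $J^c$ by decreasing $x_l$ and decompose $\partial_jV(\lambda_J,\cdot)$ as in (3.4), with terms $v_l$. Given $\lambda_J$, the term $v_l$ depends only on $\lambda_{J_l}$, where $J_l$ consists of $l$ and the later indices of $J^c$. By (4.1), with $t=|\sqrt{\lambda_l}-\sqrt{x_l}|$,
$$|v_l|\le C\Big|\log\frac{1+\lambda_l}{1+x_l}\Big|\le\frac{2Ct(1+t)}{\sqrt{x_l}} .$$
Thus $E_x[v_l^2\mid\lambda_J]\le C/x_l$. In the conditional covariance with $v_l$ we may replace $\lambda_i$ by $h_{J\cup J_l}$. By induction, this function has conditional variance at most $Cx_l$. Hence $|\partial_jh_J|\le C$. □

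*Proof of Theorem 1.5.* If $\pi'\asymp\pi$, then $d_i'\asymp d_i$ and $a_i'\asymp a_i$. So $d'$ has finite risk, and it is recurrent exactly when $d$ is. Proposition 1.1 gives one direction.

Conversely, on each face put $v(x)=\log(\pi(x)\prod x_j)$. Then
$$D_iv=\log\frac{d_i(x)}{x_i}=O(x_i^{-1/2}),\qquad D_jD_iv=\log\frac{d_i(x+e_j)}{d_i(x)}=O(1/x_i)\quad(j\ne i).$$
By symmetry, the mixed difference is $O(1/(x_i+x_j))$. Extend $v$ by $v(x)=v(x\vee\mathbf 1)$. Put $V(\lambda)=E\,v(\lfloor\lambda+\zeta\rfloor)$, where the $\zeta_j$ are independent with a smooth density supported in $(0,1)$.

The derivatives $\partial_iV$ and $\partial_i\partial_jV$ are bounded combinations of nearby values of $D_iv$ and $D_iD_jv$. So (4.1) holds, and $V=v$ on the lattice. The measures $e^Vd\lambda$ define a rule $d'$ satisfying G and B, with $\pi'\asymp\pi$ by Lemma 3.2. If $d$ is recurrent then so is $d'$, and $d'$ is admissible by § 3. □

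## § 5. Recurrent Estimators that are Inadmissible

Here is the plan. We start with a product prior whose chain is recurrent because of a sequence of narrow bottlenecks in the second coordinate. Around each bottleneck we add a small, rapid oscillation that couples the two coordinates. The Poisson kernel damps it enough to keep the estimator Lipschitz. The unbalanced loss nevertheless forces any prior of small regret to reproduce it. The amplitude of the reproduced oscillation is an analytic function, and this ties together the values of $q_x/p_x$ on the two sides of the bottleneck. That ratio is therefore unable to fall to zero, although unrestricted test functions can.

Subsection 5.1 proves this in a Gaussian limit. The prior is built in 5.2, its regularity and recurrence are checked in 5.3 and 5.4, and inadmissibility is proved in 5.5.

Until 5.6, $p=2$ and $m_1\ge m_2$ are integers, not both $-1$. Put
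$$\ell=\max(1,m_1+1),\qquad r=\ell+2,\qquad\varphi_1(t)=(1+t^2)^{-\ell},\qquad\varphi_2(t)=(1+t^2)^r .$$

### 5.1. A Gaussian Bottleneck

Let $\phi$ be the standard normal density and write $g^*=g*\phi$. Fix a smooth $\alpha\not\equiv0$, supported in $[0,1]$, with $0\le\alpha\le1$. With $\mathrm i=\sqrt{-1}$, let
$$G(z)=c_0z^{2r}(z-\mathrm i)^{2r}e^{-z^2},$$
where $c_0>0$ is so small that $|G(t)|$ and $|G(t+\mathrm i)|$ are at most $t^{2r}$ for real $t$. For $k\ge1$ put
$$G_k(z)=k^{2r}G(z/k),\qquad\beta_k(t)=\frac{\operatorname{Re}[e^{\mathrm ikt}G_k(t)]}{\varphi_2(t)},\qquad\mu_k=\frac{e^{k^2/2}}k .$$
Then $|\beta_k(t)|\le\min(1,C_ke^{-|t|})$. Set $A=(\alpha\varphi_1)^*/\varphi_1^*$ and $B_k=(\beta_k\varphi_2)^*/\varphi_2^*$. A shift of contour gives
$$\varphi_2^*(t)B_k(t)=e^{-k^2/2}\operatorname{Re}[e^{\mathrm ikt}\tilde G_k(t)],\qquad\tilde G_k=\big(G_k(\cdot+\mathrm ik)\big)^* . \tag{5.1}$$
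Since $|G_k(t+\mathrm ik)|\le t^{2r}$, both $\tilde G_k$ and $\tilde G_k'$ are $O(\varphi_2)$, uniformly in $k$. Also $\varphi_2^*$ is a polynomial comparable to $\varphi_2$. Therefore
$$\sup|B_k'|\le C/\mu_k. \tag{5.2}$$
For $0<\varepsilon\le\frac12$, the prior $\varphi_1\varphi_2(1+\varepsilon\alpha\beta_k)$ has Gaussian marginal
$$f(s)=\varphi_1^*(s_1)\varphi_2^*(s_2)\big(1+\varepsilon A(s_1)B_k(s_2)\big).$$

**5.1. Lemma.** *Given $\varepsilon\in(0,\frac12]$ and $T,\tau>0$, there is a $k$ with the following property. Let $Q\ne0$ be a measure on $\mathbb R^2$ with finite Gaussian marginal $q$. Put $u=\sqrt{q/f}$ and $U(t)=\int_0^1u(s,t)\,ds$. If*
$$U(0)\le T,\qquad\int f\,\big[\mu_k^2(\partial_1u)^2+(\partial_2u)^2\big]\le T,$$
*then the limits $U(\pm\infty)$ exist and differ by at most $\tau$.*

*Proof.* Constants here do not depend on $k$ or $Q$.

1°. Put $W(t)^2=\int_0^1(\partial_1u(s,t))^2ds$. The hypothesis gives
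$$\int\varphi_2\,(U'^2+\mu_k^2W^2)\,dt\le C. \tag{5.3}$$
As $1/\varphi_2$ is integrable, $U\le C$, and $U(t)$ converges as $t\to\pm\infty$, uniformly in $k$ and $Q$. For $s\in[0,1]$ we have $|u(s,t)-U(t)|\le W(t)$, so
$$\int_0^1|u^2-U^2|\,ds\le2UW\le CW. \tag{5.4}$$
Let $\bar q(t)=\int_0^1q(s,t)\,ds$, so that $\bar q\le C\varphi_2(1+W)$. The inequality $\phi(t+v)+\phi(t-v)\ge2e^{-v^2/2}\phi(t)$ gives $\bar q(t)\le C\int_{t-1}^{t+1}\bar q$. With (5.3), this yields $\bar q\le C\varphi_2$.

2°. The function $A$ is positive, real analytic and vanishes at infinity, so it is not constant on $(0,1)$. Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi A'=1$. By (5.4),
$$F(t):=-\int\psi'(s)\frac{q(s,t)}{\varphi_1^*(s)}\,ds=\varepsilon U(t)^2\varphi_2^*(t)B_k(t)+O(\varphi_2W).$$
Put $\Psi=-(\psi'/\varphi_1^*)^*$ and define the entire function
$$Y(z)=\int\Psi(\theta_1)\,e^{-\mathrm ik\theta_2}\,\phi(z-\theta_2)\,Q(d\theta).$$
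Positivity of $Q$ gives
$$|Y(t+\mathrm iv)|\le Ce^{v^2/2}\bar q(t)\le Ce^{v^2/2}\varphi_2(t). \tag{5.5}$$
Moreover $Y(t+\mathrm ik)=e^{k^2/2}e^{-\mathrm ikt}F(t)$. Hence, by (5.1),
$$Y(t+\mathrm ik)=\tfrac\varepsilon2U(t)^2\Big[\tilde G_k(t)+e^{-2\mathrm ikt}\,\overline{\tilde G_k(t)}\Big]+O(k\mu_k\varphi_2W). \tag{5.6}$$

3°. Suppose the conclusion fails for every $k$. Pass to a sequence of counterexamples with $k\to\infty$ and $U(\pm\infty)\to u_\pm$, so that $|u_+-u_-|\ge\tau$.

We use two standard facts about the Hardy space $H^2$ of the strip $0<\operatorname{Im}z<1$. It is a Hilbert space under the $L^2$ norm of the boundary values. An element whose boundary values vanish on a set of positive measure is zero.

By (5.5), $\Phi_k(z)=k^{-2r}Y(kz)e^{-z^2}$ belongs to $H^2$, and its norm on the lower boundary is bounded uniformly in $k$. On the upper boundary, the error term in (5.6) contributes a function of squared norm at most
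$$Ck^{2-4r}\mu_k^2\int\varphi_2(kt)^2W(kt)^2e^{-2t^2}dt\le Ck^{1-2r}\mu_k^2\int\varphi_2W^2\le Ck^{1-2r}\to0 .$$
Next, $k^{-2r}\tilde G_k(kt)\to G(t+\mathrm i)$ uniformly, and $U(kt)\to u_\pm$ boundedly for $\pm t>0$. The conjugate term in (5.6) tends weakly to zero, by the Riemann–Lebesgue lemma.

Thus $\Phi_k$ is bounded in $H^2$, and a weak limit $\Phi$ has upper boundary values
$$\Phi(t+\mathrm i)=\tfrac\varepsilon2u_\pm^2\,G(t+\mathrm i)e^{-(t+\mathrm i)^2}\qquad(\pm t>0).$$
The function $\Phi(z)-\frac\varepsilon2u_-^2G(z)e^{-z^2}$ lies in $H^2$ and vanishes on a boundary half-line. It is therefore zero. This gives $u_+=u_-$, a contradiction. □

### 5.2. The Prior

For $n\ge1$, apply Lemma 5.1 with $\varepsilon_n=2^{-n}$, $\tau_n=2^{-n-4}$ and $T_n=C_12^n$. The constant $C_1$ depends only on $m$ and is fixed in 5.5. Denote the resulting objects by $\beta_{(n)}$, $B_{(n)}$, $\mu_{(n)}$ and $f_n$.

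Let $b_0=b_0'=0$. For $n\ge1$ we shall choose $b_n$, and set
$$b_n'=\begin{cases}b_n,&m_1>m_2,\\ \mu_{(n)}b_n,&m_1=m_2\ge0,\\ b_n/\mu_{(n)},&m_1=m_2\le-2.\end{cases}$$
We always require $b_{n+1}\ge4b_n$ and $b'_{n+1}\ge4b_n'$. Finitely many further conditions are imposed on each $b_n$ below. Each holds once $b_n$ exceeds a threshold depending only on $n$, the earlier terms and the given data, so the sequence can be chosen recursively. Limits as $b_n\to\infty$ are taken with earlier terms fixed, and are uniform in the later ones. For large $b_n$,
$$(b_n')^{2m_1+2}/b_n^{2m_2+2}\ge\mu_{(n)}^2,\qquad \mu_{(n)}^{-1}\le b_n'/b_n\le\mu_{(n)}. \tag{5.7}$$

Define
$$F_1(t)=\sum_{n\ge0}2^{-n}\varphi_1(t-b_n'),\qquad Z(t)=\sum_{n\ge0}\frac1{\varphi_2(t-b_n)},\qquad F_2(t)=\frac{(1+t^2)^{-m_2-1}}{Z(t)},$$
$$P^0(d\lambda)=\prod_{j=1}^2e^{-1/\lambda_j}\sqrt{1+\lambda_j}\,F_j(2\sqrt{\lambda_j})\,d\lambda_j,\qquad P=(1+\eta)P^0,$$
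$$\eta=\sum_{n\ge1}\eta_n,\qquad\eta_n(\lambda)=\varepsilon_n\,\alpha(2\sqrt{\lambda_1}-b_n')\,\beta_{(n)}(2\sqrt{\lambda_2}-b_n).$$
The $\eta_n$ have disjoint supports. Hence $|\eta|\le\frac12$, and $\eta\to0$ at infinity. Let $\delta$ and $\delta^0$ be the posterior means (1.2) for $P$ and $P^0$.

The functions $\log F_j$ have Lipschitz constants depending only on $m$. So Lemma 3.2 applies to $P$, to $P^0$ and to each factor of $P^0$, with constants depending only on $m$. In particular G holds, and
$$\pi(x)\asymp\pi_1(x_1)\pi_2(x_2),\qquad\text{where }\pi_j(y)=F_j(2\sqrt y)/\sqrt y. \tag{5.8}$$

Near the $n$th bottleneck we use the coordinates $s=(2\sqrt{x_1}-b_n',\,2\sqrt{x_2}-b_n)$. As $b_n\to\infty$,
$$F_1(b_n'+t)\to2^{-n}\varphi_1(t),\qquad b_n^{2m_2+2}F_2(b_n+t)\to\varphi_2(t)$$
locally uniformly. If $\lambda$ is a gamma variable of shape $y\to\infty$, then $2\sqrt\lambda-2\sqrt y$ tends in law to $N(0,1)$, with bounded exponential moments by (3.1). Thus the posteriors converge, with all moments, to the Gaussian-model posteriors of 5.1. Uniformly for bounded $s$,
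$$b_n^{2m_2+2}\sqrt{x_1x_2}\;\pi(x)=2^{-n}f_n(s)+o(1). \tag{5.9}$$

### 5.3. Regularity of the Estimator

**5.2. Lemma.** *If the $b_n$ are large enough, then $\delta$ and $\delta^0$ are Lipschitz on $\mathbb N^2$, and $\delta-\delta^0$ is bounded where $\min(x_1,x_2)=1$. Given $1\le\omega(z)\to\infty$, we may also arrange that $P$ satisfies* (1.4) *with $K\omega(|x|)$ in place of $K$.*

*Proof.* By (2.3) and Lemma 3.1, $D_i\delta_i=\operatorname{Var}_x(\lambda_i)/\delta_i$ is bounded, and likewise for $\delta^0$. Put $H(x)=E_x^0\eta$, where $E^0$ refers to $P^0$. Then $\delta_i=\delta_i^0\,(1+D_iH/(1+H))$, and $\delta^0_i$ depends only on $x_i$. So for $j\ne i$,
$$|D_j\delta_i|\le C|x|\big(|D_1D_2H|+|D_1H|\,|D_2H|\big). \tag{5.10}$$

Let $\mathcal W_n=\{x:|s|\le\sqrt{b_n}\}$. For large $b_n$ these windows are disjoint and do not meet $\{\min(x_1,x_2)=1\}$. By (5.7), on $\mathcal W_n$,
$$|x|\le C\mu_{(n)}\sqrt{x_1x_2},\qquad|x|\le C\mu_{(n)}^2\min(x_1,x_2). \tag{5.11}$$
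By (3.1), $(E_x^0\eta_n^2)^{1/2}\le C_ne^{-|s|}$. Outside $\mathcal W_n$ we have $|x|\le C_n|s|^4$. We may therefore require
$$(E^0_{x'}\eta_n^2)^{1/2}\le2^{-n}|x|^{-2}\qquad(x\notin\mathcal W_n,\ |x'-x|\le2). \tag{5.12}$$
Outside all the windows, this bounds (5.10) and $\delta-\delta^0$.

Write $E_x^0\eta_n=\varepsilon_n\hat A(x_1)\hat B(x_2)$, where $\hat A$ and $\hat B$ are the posterior means of the factors $\alpha$ and $\beta_{(n)}$. Both are bounded by 1. By (2.3),
$$\sqrt{x_1}\,|D_1\hat A|\le C,\qquad\sqrt{x_2}\,|D_2\hat B|\le C_ne^{-|s_2|}.$$
By (2.3) and convergence of the posteriors, $\sqrt{x_2}\,D_2\hat B=B_{(n)}'(s_2)+o(1)$ for bounded $s_2$. So (5.2) gives $\sup\sqrt{x_2}\,|D_2\hat B|\le C/\mu_{(n)}$ when $b_n$ is large. Using (5.12) for the other terms of $H$, and then (5.11), we find on $\mathcal W_n$ that
$$|D_j\delta_i|\le\frac{C\varepsilon_n|x|}{\mu_{(n)}\sqrt{x_1x_2}}+\frac C{|x|}\le C .$$

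In (1.4) only the case $J=\{j\}$, $j\ne i$, needs proof. On $\mathcal W_n$ the left side is at most $C|x|\le C\mu_{(n)}^2x_j$, and $\mu_{(n)}^2\le\omega(|x|)$ there if $b_n$ is large. Outside the windows, use
$$E_x[\lambda_i\mid\lambda_j]-\delta_i^0=\frac{\operatorname{Cov}^0_x(\lambda_i,\eta\mid\lambda_j)}{E^0_x[1+\eta\mid\lambda_j]} .$$
Its mean square is at most $Cx_iE^0_x\eta^2$, which is bounded by (5.12). □

*5.3. Remark.* The factors $e^{-1/\lambda_j}$ make $p_x$ finite for all $x\in\mathbb Z^2$. The estimates above use only $1+\eta\asymp1$ and one dimensional bounds for the factors of $P^0$. Those bounds survive the addition of finitely many values of $x_j$. So on any fixed set $\{x:x_1,x_2\ge-N\}$, the rule $\delta$ is Lipschitz, and G and (5.8) hold with $x_j\vee1$ in place of $x_j$.

### 5.4. Recurrence

In § 2 take $\nu=\max(1,m_1)$ and $w_j(x)=x_j!/(x_j-m_j)!$. Then $w_j(x)\sim x_j^{m_j}$, and
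$$a_j(x)\asymp x_j^{m_j+2}\,\pi_1(x_1)\pi_2(x_2). \tag{5.13}$$
Let $\mathcal E_j$ be the one dimensional energy with conductances $y^{m_j+2}\pi_j(y)$. The resistance to infinity of this network is comparable to
$$\int_1^\infty\frac{dt}{t^{2m_j+2}F_j(t)} .$$
For $j=2$ the integral diverges because $\int Z=\infty$. For $j=1$ it diverges because $F_1(t)\le Ct^{-2\ell}$ on each interval $[b_n'/3,b_n'/2]$.

So there are finitely supported $u_j$ with $0\le u_j\le1$, $u_j(\nu)=1$ and $\mathcal E_j(u_j)$ arbitrarily small. Now
$$\mathcal E(u_1\otimes u_2)\le C\,\mathcal E_2(u_2)\sum_y\pi_1(y)+C\,\mathcal E_1(u_1)\sum_y\pi_2(y)u_2(y)^2 ,$$
and $\sum\pi_1<\infty$. Choosing $u_2$ first and then $u_1$ makes this arbitrarily small. Thus the networks of $P$, of $P^0$ and of each factor of $P^0$ are recurrent.

### 5.5. Inadmissibility

Let $Q$ be finitely supported in $(0,\infty)^2$, put $u=\sqrt{q_x/p_x}$, and suppose $\mathcal E(u)\le1$. Let $U_n(y)$ be the average of $u(x_1,y)$ over the band $\mathcal I_n=\{x_1:0\le2\sqrt{x_1}-b_n'\le1\}$. Put $y_n=\lceil b_n^2/16\rceil$, so that the $n$th bottleneck lies between the rows $y_n$ and $y_{n+1}$.

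**5.4. Lemma.** *If $b_n$ is large enough, then for all such $Q$:*

(i) $|U_n(y_n)-U_{n-1}(y_n)|\le\tau_n$ *when $n\ge2$;*

(ii) *if $\frac12\le U_n(y_n)\le2$, then $|U_n(y_{n+1})-U_n(y_n)|\le2\tau_n$.*

*Proof.* (i) We have $F_1\ge\varphi_1$ and $Z(2\sqrt{y_n})\le C_nb_n^{-2r}$. By (5.13), the resistance of the row $x_2=y_n$, up to the right end of $\mathcal I_n$, is at most
$$C_n\,b_n^{2m_2+3-2r}\sum_{x_1\le C_nb_n^2}x_1^{\ell-m_1-3/2}\le C_nb_n^{-2}.$$
By Cauchy–Schwarz, the oscillation of $u$ on this part of the row is at most $C_n/b_n$.

(ii) 1°. The band $\mathcal I_n$ has $\asymp b_n'$ elements. On it, (5.13) gives
$$a_2(x)\ge\frac{c\,2^{-n}\sqrt{x_2}}{|\mathcal I_n|\,Z(2\sqrt{x_2})} .$$
Hence, for $y<y'$,
$$|U_n(y')-U_n(y)|^2\le C2^n\int_{2\sqrt y}^{2\sqrt{y'}}Z(t)\,dt, \tag{5.14}$$
where $C$ depends only on $m$. Over $[2\sqrt{y_n},2\sqrt{y_{n+1}}]$ the integral is at most $C+o(1)$ as $b_n\to\infty$. For $R\ge1$, the part with $|t-b_n|\ge R$ is at most $C/R+o(1)$.

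Suppose that (ii) fails along a sequence with $b_n\to\infty$. The measure $Q$ and the later $b_l$ may vary along this sequence. By (5.14), $U_n\le C2^n$ on $[y_n,y_{n+1}]$.

2°. Let $N$ be a lattice point nearest to $(b_n'^2/4,\,b_n^2/4)$. Fix a box $|s_1|,|s_2|\le R$. It has $\asymp\sqrt{N_2}$ rows, each of length $O(\sqrt{N_1})$. On it $a_1\ge c\sqrt{N_1/N_2}$, by (5.7) and (5.13); in this step constants may depend on $n$ and $R$. On each row,
$$\max u^2\le2U_n^2+C\sqrt{N_1}\sum_{\text{row}}(D_1u)^2 .$$
Averaging over rows and using $\mathcal E(u)\le1$, we see that the mean of $u^2$ over the box stays bounded.

3°. Let $\mathcal L_Q(v)$ be the integral of $e^{v\cdot\theta}$ against the image of $e^{-\Lambda}\lambda^{N-\mathbf 1}Q(d\lambda)/p_N$ under $\theta_j=\sqrt{N_j}\log(\lambda_j/N_j)$. Define $\mathcal L_P$ in the same way. At $v_j=(x_j-N_j)/\sqrt{N_j}=s_j+o(1)$ we have exactly
$$u(x)^2=\mathcal L_Q(v)/\mathcal L_P(v).$$
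By (5.9), Stirling's formula and convexity, $\mathcal L_P(v)\to e^{v\cdot v/2}f_n(v)/f_n(0)$ locally uniformly.

By 2°, each unit square contains a point at which $\mathcal L_Q$ stays bounded. Being convex and positive, the functions $\mathcal L_Q$ are then locally uniformly bounded. A subsequence converges to the Laplace transform of a measure. All derivatives converge locally uniformly, by Montel's theorem, and the same is true of $\mathcal L_P$.

Write the limit as $e^{v\cdot v/2}q_\infty(v)/f_n(0)$, so that $q_\infty$ is the Gaussian marginal of a measure. This measure is nonzero, since by 1° we eventually have $U_n\ge\frac14$ near $s_2=-R$ when $R$ is large. With $u_\infty=\sqrt{q_\infty/f_n}$, it follows that
$$u(x)=u_\infty(s)+o(1),\qquad\sqrt{N_j}\,D_ju(x)=\partial_ju_\infty(s)+o(1)$$
uniformly for bounded $s$.

4°. Restrict $\mathcal E(u)\le1$ to a box, pass to the limit in the Riemann sums using (5.7) and (5.9), and let the box grow. This gives
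$$\int f_n\big[\mu_{(n)}^2(\partial_1u_\infty)^2+(\partial_2u_\infty)^2\big]\le4^{m_2+1}2^n .$$
By 1°, the function $U(t)=\int_0^1u_\infty(s,t)\,ds$ satisfies $U(0)\le C2^n$, with $C$ depending only on $m$. Fix $C_1$ to exceed this $C$ and $4^{m_2+1}$. Lemma 5.1 then gives $|U(\infty)-U(-\infty)|\le\tau_n$. By 1° again,
$$2\tau_n\le\limsup|U_n(y_{n+1})-U_n(y_n)|\le|U(R)-U(-R)|+C(2^n/R)^{1/2}.$$
Letting $R\to\infty$ yields a contradiction. □

**5.5. Proposition.** *The rule $\delta$ is inadmissible for $\rho$.*

*Proof.* Suppose not. Lemma 2.1 and (2.2) give, after rescaling, finitely supported priors with $u(\nu\mathbf 1)=1$ and $\mathcal E(u)\to0$. Then $u\to1$ pointwise. Fix one of them with $\mathcal E(u)\le1$ and $|U_1(y_1)-1|\le\frac14$. Since $3\sum\tau_n<\frac14$, Lemma 5.4 gives $\frac12\le U_n(y_n)\le\frac32$ for all $n$, by induction.

On the other hand, $\pi^Q(x)\le C^{|x|}/x!$, while $\pi(x)\ge ce^{-C\sqrt{|x|}}$ by Lemma 3.1. So $u(x)\to0$ as $|x|\to\infty$, a contradiction. □

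### 5.6. Completion of the Proofs

*Squared error, $p=2$.* Take $m=0$. Let $d^0_j(x)=\delta^0_j(x_j)1\{x_j>0\}$. Let $d$ equal $\delta$ on $\mathbb N^2$ and $d^0$ elsewhere. Both rules are facewise Bayes and satisfy G. They are Lipschitz by Lemma 5.2 and recurrent by 5.4. The posteriors of $d^0$ are product measures, so B holds, and $d^0$ is admissible by § 3. By Proposition 5.5, $d$ is inadmissible. It satisfies the weakened form of B by Lemma 5.2.

*The loss $L_m$, $p=2$.* Label the coordinates so that $m_1\ge m_2$. The prior $\Pi=P/(\lambda_1\lambda_2)$ has generalized Bayes rule $d_j(x)=\delta_j(x+m_je_j)$. Its regularity follows from Remark 5.3. It has zero energy by 5.4, on extending each $u_j$ by 1 to the finitely many relevant integers below $\nu$. For $y=x+m_je_j\in\mathcal X$,
$$\lambda_j^{m_j}\lambda^x/x!=w_j(y)\lambda^y/y! .$$
So altering $\delta$ on $\mathcal X$ changes the risk of $d$ by $\lambda_1\lambda_2$ times the change in $\rho$. Proposition 5.5 shows that $d$ is inadmissible.

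*Higher dimensions.* Use the construction on two coordinates whose exponents are not both $-1$. Estimate each remaining mean separately, using the measure $e^{-1/\lambda-\sqrt\lambda}d\lambda$ in the role of a factor of $P^0$. Lemma 3.2 and independence preserve the regularity properties, including the weakened form of B. Each new factor has a summable marginal and a recurrent chain, so the product test functions of 5.4 still apply, on every face. The first two components can still be improved.

This proves Theorems 1.2 and 1.3 and the second part of Theorem 1.4. □

## § 6. Applications

We return to squared error.

*Coordinatewise Rules.* Suppose each $d_i$ depends only on $x_i$ and is a one dimensional facewise Bayes rule satisfying G. The posteriors are products, so B holds, and $d$ is admissible exactly when it is recurrent. No smoothness of the priors is needed. Johnstone and Lalley (1984) studied the Gaussian product problem.

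For priors with radial structure, recurrence reduces to a series test.

**6.1. Lemma.** *Suppose that $a_i(x)\asymp h(|x|)\,x_i^2/\prod_jx_j$ on $\mathbb N^p$. The chain is recurrent if and only if*
$$\sum_z\frac1{z\,h(z)\log^{p-1}(z+1)}=\infty .$$

*Proof.* The largest coordinate of $x$ is at least $|x|/p$, so
$$\sum_{|x|=z}\prod_jx_j^{-1}\le Cz^{-1}\log^{p-1}(z+1). \tag{6.1}$$
The total conductance from level $z$ to level $z+1$ is thus at most $Czh(z)\log^{p-1}(z+1)$. Divergence implies recurrence by the Nash-Williams test (cf. *J*, Lemma 6.1).

For the converse we use the method of random paths (see Lyons and Peres, 2016). Let $v$ be uniform on the positive part of the unit sphere, and follow the lattice path $x_j(t)=\lfloor e^{tv_j}\rfloor$, $t\ge0$. It uses the bond $(x,x+e_i)$ only if the ray through $v$ meets the rectangle
$$\{t:\ t_i=\log(x_i+1),\quad\log x_j\le t_j<\log(x_j+1)\text{ for }j\ne i\}.$$
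This rectangle has area at most $\prod_{j\ne i}x_j^{-1}$, and its distance from 0 is at least $c\log(|x|+1)$. The bond is therefore used with probability
$$\theta_i(x)\le\frac{Cx_i}{\log^{p-1}(|x|+1)\prod_jx_j} .$$
These probabilities form a unit flow from $\mathbf 1$ to infinity. By (6.1), its energy $\sum\theta_i^2/a_i$ is at most a constant times the series. A flow of finite energy implies transience (Lyons, 1983). □

*Logarithmic Priors.* For real $\gamma_S$, let
$$P_S(d\lambda)=\Big(1+\sum_{i\in S}\log^2(1+\lambda_i)\Big)^{-\gamma_S/2}d\lambda .$$
Condition (4.1) holds. By Lemma 3.2, Lemma 6.1 applies with $h(z)=\log^{-\gamma_S}(z+1)$. So the estimator is admissible if and only if $\gamma_S\ge|S|-2$ for every nonempty $S$. Taking all $\gamma_S=0$ recovers Peng's (1975) theorem that $d(x)=x$ is admissible exactly when $p\le2$.

*Simplex Symmetric Priors.* Let $M$ be a measure on $(0,\infty)$ with $M_z=\int e^{-\Lambda}\Lambda^zM(d\Lambda)\in(0,\infty)$ for $z\ge1$. Following *J*, Remark 4.4, put $d(0)=0$ and
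$$d(x)=\frac{M_{z+1}}{M_z}\,\frac xz\quad(z=|x|),\qquad\tilde b_z=\frac{M_z^2}{M_{z-1}(z-1)!}.$$
Johnstone sketched the sufficiency of (6.2) below under side conditions, and asked about necessity.

**6.2. Theorem.** *If $d$ has finite risk and is admissible, then*
$$\sum_{z\ge2}\frac1{\tilde b_z\log^{p-1}z}=\infty. \tag{6.2}$$
*Conversely,* (6.2) *implies admissibility if $M_{z+1}/M_z=z+O(\sqrt z)$.*

*Proof.* On each face, $d$ is Bayes for $M(d\Lambda)\,d\theta/\prod\theta_i$, where $\theta=\lambda/\Lambda$. Thus $p_x=M_z(x-\mathbf 1)!/(z-1)!$ and
$$a_i(x)=\frac{\tilde b_{z+1}}z\,\frac{x_i^2}{\prod_jx_j} .$$
By Lemma 6.1, (6.2) is equivalent to recurrence on $\mathbb N^p$, and it implies recurrence on the smaller faces. Proposition 1.1 gives necessity. For the converse G is clear, so it remains to verify B.

Under the posterior, $\Lambda$ is independent of $\theta$, which is Dirichlet with parameter $x$. Let $J$ be nonempty and put $z_J=\sum_{j\in J}x_j$. By Lemma 3.1 we may assume $i\notin J$, $z>8$ and $z_J<z/4$. Put $Y=\sum_{j\in J}\lambda_j$. Then $Y/\Lambda$ has the beta law with parameters $z_J$ and $z-z_J$, and
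$$E_x[\lambda_i\mid\lambda_J]=\frac{x_i}{z-z_J}\big(E_x[\Lambda\mid Y]-Y\big).$$
Since $\operatorname{Var}_xY\le Cz_J$, it suffices to show that $\operatorname{Cov}_x(\Lambda,\psi(Y))^2\le Cz_J$ whenever $E_x\psi(Y)^2=1$.

Given $\Lambda$, the variable $\log Y$ follows a location family in $\log\Lambda$, with Fisher information $z_J(z-1)/(z-z_J-2)\le2z_J$. The resulting bound on Hellinger distance gives
$$\big(E[\psi\mid\Lambda]-E[\psi\mid\Lambda']\big)^2\le Cz_J\log^2(\Lambda/\Lambda')\,\big(E[\psi^2\mid\Lambda]+E[\psi^2\mid\Lambda']\big).$$
Let $\Lambda'$ be an independent copy of $\Lambda$. By Cauchy–Schwarz,
$$\operatorname{Cov}_x(\Lambda,\psi)^2\le Cz_J\,E_x\big[(\Lambda-\Lambda')^2\log^2(\Lambda/\Lambda')\big]\le Cz_J\,E_x\frac{(\Lambda-\Lambda')^4}{\Lambda\Lambda'} .$$
The last expectation is bounded, because $E_x(\Lambda-\Lambda')^8\le Cz^4$ by Lemma 3.1 and $E_x\Lambda^{-2}=M_{z-2}/M_z\le Cz^{-2}$. So B holds, and Theorem 1.4 applies. □

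## References

Brown, L.D.: Admissible estimators, recurrent diffusions and insoluble boundary value problems. Ann. Math. Statist. **42**, 855–903 (1971)

Brown, L.D.: Counterexample – An inadmissible estimator which is generalized Bayes for a prior with "light" tails. J. Multivariate Anal. **9**, 332–336 (1979)

Brown, L.D., Farrell, R.H.: Complete class theorems for estimation of multivariate Poisson means and related problems. Ann. Statist. **13**, 706–726 (1985)

Eaton, M.L.: A statistical diptych: admissible inferences – recurrence of symmetric Markov chains. Ann. Statist. **20**, 1147–1179 (1992)

Griffeath, D., Liggett, T.M.: Critical phenomena for Spitzer's reversible nearest particle systems. Ann. Probab. **10**, 881–895 (1982)

Johnstone, I.M.: Admissibility, difference equations and recurrence in estimating a Poisson mean. Ann. Statist. **12**, 1173–1198 (1984)

Johnstone, I.M.: Admissible estimation, Dirichlet principles and recurrence of birth-death chains on $\mathbb Z_+^p$. Probab. Th. Rel. Fields **71**, 231–269 (1986)

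Johnstone, I.M., Lalley, S.P.: On independent statistical decision problems and products of diffusions. Z. Wahrscheinlichkeitstheor. Verw. Geb. **68**, 29–47 (1984)

Le Cam, L.: An extension of Wald's theory of statistical decision functions. Ann. Math. Statist. **26**, 69–81 (1955)

Lyons, R., Peres, Y.: Probability on Trees and Networks. Cambridge: Cambridge University Press 2016

Lyons, T.: A simple criterion for transience of a reversible Markov chain. Ann. Probab. **11**, 393–402 (1983)

Peng, J.C.M.: Simultaneous estimation of the parameters of independent Poisson distributions. Technical Report 78, Dept. of Statistics, Stanford University (1975)

Roshka, O.: Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides. arXiv:2610.34309 (2026)

Stein, C.: A necessary and sufficient condition for admissibility. Ann. Math. Statist. **26**, 518–522 (1955)
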